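# THE WORST CASE STRENGTH OF MATROID INTERSECTION BOUNDS FOR SPANNING TREES WITH CONFLICT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kabadi and Punnen obtain a lower bound for the minimum spanning tree problem with conflict constraints by partitioning the conflict graph into cliques, enforcing these cliques through matroid intersection, and dualizing the other conflicts. We determine how far this scheme can be improved. A bound has *overload* at most $t$ if it is at least the value of the linear relaxation in which every clique has capacity $t$.

For graphs with $n$ nodes and $m$ edges, parallel edges allowed, an optimal maximum edge clique partition gives overload at most $\sqrt m$. No matroid relaxation chosen from the conflict graph alone guarantees $\sqrt m-2$. When the partition may depend on the whole instance, the best partition has worst case overload $(\frac12+o(1))\ln^2m$. With $p\le m$ partitions used together, the value is $\Theta(\ln m/\ln(1+p/\ln m))$. With one arbitrary matroid in which all conflict free sets are independent, it is exactly $1+\frac12+\dots+\frac1{n-1}$. The lower bounds need no complexity assumption. The upper bounds concern the quality of the best choice, not the time needed to find it.

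## 1. Introduction

A minimum spanning tree is easy to compute, but forbidding some pairs of edges from appearing together makes the problem hard. Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes, $m$ edges and edge costs $c_e$. Parallel edges are allowed. Let $S$ be a set of pairs of edges, called *conflict pairs*. An edge set is *conflict free* if it contains no such pair, and the *minimum spanning tree problem with conflict constraints* (MSTC) asks for a cheapest conflict free spanning tree. The *conflict graph* $\hat G$ has node set $E$ and edge set $S$.

Darmann et al. [2] proved that MSTC is NP-hard even when $\hat G$ consists of disjoint 2-edge paths. Zhang, Kabadi and Punnen [15] observed that it is a matroid intersection problem when $\hat G$ consists of disjoint cliques, that is, when $S$ is transitive. They derived two Lagrangian bounds. The bound $L^*$ dualizes all conflict pairs. The bound $\ell^*$ retains a partition of $\hat G$ into cliques and dualizes the remaining pairs. They proposed retaining as many pairs as possible, which is the maximum edge clique partitioning problem (Max-ECP) [3, 12]. The same partition is used in their infeasibility test, the MIF test.

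Samer and Urrutia [14] later obtained better numerical bounds from a linear program that includes all clique inequalities. Samer and Haugland [13] developed a Lagrangian decomposition. They also argued, from the integrality of the subproblems, that $\ell^*=L^*$. However, the integral description of the matroid intersection subproblem contains the inequalities of the retained cliques, so the two bounds can differ, as we show in section 2. We know of no worst case analysis of $\ell^*$ or of the choice of the partition.

We give such an analysis here. No partition can beat the linear program with all clique inequalities. We therefore ask how much the capacity of the cliques in that program must be raised before its value falls to $\ell^*$ or below, and we call this capacity the *overload*. Table 1 lists the best overload that can be guaranteed. The same numbers govern a natural ratio of objective values (section 6).

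| Retained constraints | Chosen from | Worst case overload |
|---|---|---|
| one clique partition, or any valid matroid | $\hat G$ only | between $\sqrt m-2$ and $\sqrt m$; Max-ECP attains the upper bound |
| one clique partition | whole instance | $(\frac12+o(1))\ln^2m$ |
| $p\le m$ clique partitions | whole instance | $\Theta\big(\ln m/\ln(1+p/\ln m)\big)$ |
| any one valid matroid | whole instance | $1+\frac12+\dots+\frac1{n-1}$ |

TABLE 1. A matroid is valid if all conflict free sets are independent in it.

Thus Max-ECP is optimal, up to an additive constant, among rules that look only at the conflict graph. Rules that also see $G$ and $c$ do exponentially better. Our main construction shows where this improvement ends. It gives instances in which every transitive relaxation is feasible, although every fractional spanning tree puts weight at least $(\frac12-o(1))\ln^2m$ on some set of pairwise conflicting edges.

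Several ingredients have precedents. A square root loss for oblivious choices occurs in universal set cover [7]. Our upper bound for partitions rests on the logarithmic rounding of fractional covers [9], with a first-hit assignment as in [8]. For one partition, the quantity it controls is a max-coloring cost [11] in the complement of $\hat G$. Kneser graphs [10] and random set systems are standard sources of covering gaps, and joins of graphs at different scales appear in work on the Hall ratio [1].

Section 2 sets up the formulations, and section 3 treats choices made from the conflict graph. Sections 4 and 5 give matching upper and lower bounds for the best partitions. Section 6 covers arbitrary matroids and two variations, and section 7 lists open questions.

## 2. Linear programming formulations and overload

Write $x(A)=\sum_{e\in A}x_e$, and let $\mathcal F$ be the spanning tree polytope of $G$. A single node counts as a clique, and a minimum over the empty set is $+\infty$. For $t\ge1$ define
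$$z(t)=\min\{cx:\ x\in\mathcal F,\ x(K)\le t\text{ for every clique }K\text{ of }\hat G\}.$$
The function $z$ is nonincreasing, and $z(1)$ is a lower bound for MSTC. A bound $b$ has *overload at most $t$* on an instance if $b\ge z(t)$.

Let $N$ be a valid matroid on $E$ with independence polytope $P(N)$. By Edmonds' matroid intersection theorem [4], $\mathcal F\cap P(N)$ is the convex hull of the spanning trees that are independent in $N$. A Lagrangian dual equals the minimum over the convex hull of the subproblem solutions, subject to the dualized constraints [5]. So retaining $N$ and dualizing the conflict pairs gives the bound
$$\ell(N)=\min\{cx:\ x\in\mathcal F\cap P(N),\ x_e+x_f\le1\ \ \forall\{e,f\}\in S\}.$$

For partitions $\mathcal P_1,\dots,\mathcal P_p$ of $\hat G$ into cliques, which we call *classes*, define
$$\ell(\mathcal P_1,\dots,\mathcal P_p)=\min\Big\{cx:\ x\in\mathcal F,\ x(Q)\le1\ \ \forall Q\in\textstyle\bigcup_i\mathcal P_i,\ \ x_e+x_f\le1\ \ \forall\{e,f\}\in S\Big\}.\tag{1}$$
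For $p=1$ this is $\ell(N)$ for a partition matroid, which is the bound $\ell^*$ of [15]. For larger $p$ it is the value of a Lagrangian decomposition [6] into $p$ matroid intersection problems. It never exceeds $z(1)$.

Dropping the class constraints from (1) gives $L^*$, which can be much weaker. A *path with $r$ links* is a path of length $r$ in which each edge is replaced by a set of parallel edges, called a *link*. For such a graph, $\mathcal F$ consists of the nonnegative vectors with total weight 1 on each link. Take $m/2\ge2$ links of two edges each, zero costs, and a complete conflict graph. The vector with all entries $\frac12$ shows that $L^*=0$. But $z(t)=\infty$ for $t<m/2$, and the partition with one class gives $\ell^*=\infty$.

The next two lemmas are our tools for upper and lower bounds, respectively. Call $w\in[0,1]^E$ a *clique weighting* if there is a probability distribution on the cliques $K$ of $\hat G$ with $w_e=\Pr[e\in K]$ for all $e$.

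**Lemma 1.** *Let $\mathcal R$ be a finite family of polytopes contained in $\mathcal F$. Suppose that for each clique weighting $w$, some $R\in\mathcal R$ satisfies $wx\le t$ for all $x\in R$. Then some $R\in\mathcal R$ satisfies $\min_{x\in R}cx\ge z(t)$.*

*Proof.* Let $v<z(t)$ be real. By linear programming duality, which also applies when $z(t)=\infty$, there are multipliers $\mu_K\ge0$ such that
$$cx+\sum_K\mu_K(x(K)-t)>v\quad\text{for all }x\in\mathcal F.$$
The sum equals $\mu(wx-t)$, where $\mu=\sum_K\mu_K$ and $w$ is a clique weighting. Hence $cx>v$ on the polytope associated with $w$. Since $\mathcal R$ is finite, letting $v$ tend to $z(t)$ proves the claim. $\square$

The *join* of disjoint graphs is obtained by adding all edges between them. Let $H$ be a graph whose nodes are partitioned into nonempty *bundles* $B_1,\dots,B_r$. A *fractional transversal* is a vector $y\ge0$ on $V(H)$ with $y(B_i)=1$ for all $i$.

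We associate with $H$ an MSTC instance $I(H)$. Its conflict graph is the join of two copies of $H$. Its graph $G$ is a path with $r$ links, where link $i$ consists of both copies of $B_i$. All costs are zero.

**Lemma 2.** *(a) Suppose a random clique of $H$, possibly empty, contains each node of $B_i$ with probability $\pi_i$. Then $I(H)$ has $z(t)=\infty$ for all $t<\sum_i\pi_i$.*

*(b) Suppose that for any $p$ clique partitions of $H$, some fractional transversal has weight at most 1 on all their classes. Then the bound (1) is 0 on $I(H)$ for every choice of $p$ partitions.*

*Proof.* (a) The two copies of the random clique together form a clique $K$. For every $x\in\mathcal F$, the expectation of $x(K)$ is $\sum_i\pi_i$.

(b) Restrict the partitions to each copy of $H$. This gives fractional transversals $y'$ and $y''$, one on each copy. The vector $x=(y'+y'')/2$ lies in $\mathcal F$ and has weight at most 1 on each class. Its entries are at most $\frac12$, so it satisfies all pair inequalities. $\square$

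## 3. Bounds chosen from the conflict graph

We first analyze the partitions proposed in [15]. Besides exact Max-ECP, that paper uses an *approximate greedy algorithm*. It repeatedly removes a clique whose size is at least $1/\epsilon$ times the largest remaining clique size, where $\epsilon\ge1$.

**Theorem 3.** *If $\mathcal P$ is an optimal solution of Max-ECP on $\hat G$, then $\ell(\mathcal P)\ge z(\sqrt m)$. If $\mathcal P$ is produced by the approximate greedy algorithm, then $\ell(\mathcal P)\ge z(\sqrt{\epsilon m})$.*

*Proof.* Let $x$ be feasible in (1) and let $K$ be a clique. Let $Q_1,Q_2,\dots$ be the classes that meet $K$. Put $s_i=|Q_i|$, $a_i=\min\{2,|K\cap Q_i|\}$ and $h=\sum_ia_i$. Choose $K'\subseteq K$ with exactly $a_i$ elements in each $Q_i$.

A class with $a_i=2$ contributes at most 1 to $x(K)$. Suppose $a$ classes have $a_i=1$. Their total contribution is at most $a/2$ when $a\ne1$, by the pair inequalities, and at most 1 when $a=1$. Hence $x(K)\le\lceil h/2\rceil$.

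An optimal Max-ECP solution maximizes the sum of the squared class sizes. Making $K'$ a new class cannot increase this sum, so
$$h^2\le\sum_i(2a_is_i-a_i^2)\le\sum_i(4s_i-2a_i)\le4m-2h.$$
For even $h$ this gives $h^2\le4m$. For odd $h$ the number $h^2+2h$ is odd, so $(h+1)^2\le4m$. In both cases $\lceil h/2\rceil\le\sqrt m$.

For the greedy partition, number the $Q_i$ in order of removal. At least $h-2(i-1)$ elements of $K'$ are still present when $Q_i$ is chosen, so $\epsilon s_i\ge h-2(i-1)$. Summing over $i\le\lceil h/2\rceil$ gives $\epsilon m\ge\lceil h/2\rceil^2$. $\square$

No other rule based on $\hat G$ is appreciably better, even if it may use any valid matroid. Let $M_t$ be the complete multipartite graph with parts $A_1,\dots,A_t$, where $|A_i|=i$.

**Lemma 4.** *If $M_t$ is an induced subgraph of $\hat G$ and $N$ is valid, then some independent set of $N$ consists of exactly one element from each $A_i$.*

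*Proof.* Suppose we have an independent set with one element from each of $A_1,\dots,A_{i-1}$. The set $A_i$ is conflict free, hence independent, and it has $i$ elements. By the augmentation axiom, one of them can be added. $\square$

**Theorem 5.** *Let $m\ge8$ and $t=\lfloor\sqrt{m+1}\rfloor-1$, so that $t>\sqrt m-2$. There is a conflict graph on $m$ nodes with the following property. For every valid matroid $N$, there are a graph $G$ and costs in $\{0,1\}$ such that $\ell(N)=0<z(s)$ for all $1\le s<t$. On the same instance, a suitable clique partition gives the exact optimal value $t-1$.*

*Proof.* Take the join of two copies of $M_t$, together with $m-t(t+1)\ge t$ isolated nodes. Given $N$, Lemma 4 provides an independent transversal in each copy. The union of the two is a clique $K$ of size $2t$.

Let $G$ be a path with $t$ links. Link $i$ contains the $i$th element of each transversal and one isolated node of $\hat G$. Put all remaining elements in link 1. Give cost 0 to the edges of $K$ and cost 1 to all others. Then $cx=t-x(K)$ on $\mathcal F$.

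The average of the two transversals is feasible for $\ell(N)$, so $\ell(N)=0$. On the other hand $z(s)\ge t-s$, and any partition with $K$ as a class gives a bound of at least $t-1$. One edge of $K$ and $t-1$ isolated nodes of $\hat G$ form a conflict free tree of that cost. $\square$

## 4. Improving the choice of the partition

We now let the partitions depend on the whole instance. Let $\tau_p(m)$ be the infimum of all $t\ge1$ such that every instance with at most $m$ edges has $p$ clique partitions with $\ell(\mathcal P_1,\dots,\mathcal P_p)\ge z(t)$. In this section and the next, $\lambda=\ln m$.

By Lemma 1, it suffices to find good partitions for a given clique weighting. We obtain them by sampling.

**Algorithm 1: Sampled Clique Partitions**

```
Input: a distribution on cliques, with clique weighting w;
for i = 1, ..., p do
  draw independent cliques until every e with w_e > 0 has appeared;
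  let T(e,i) be the index of the first draw that contains e;
  form P_i by grouping the edges with equal T(e,i);
  make each edge with w_e = 0 a singleton class of P_i;
end for
Output: P_1, ..., P_p.
```

**Theorem 6.** *(a) For each fixed $\beta\in(0,1)$, uniformly in $p\ge1$,*
$$\tau_p(m)\le\frac{(1+o(1))\lambda^2}{2\beta p}+O(\lambda).$$
*(b) If $p\ge32\lambda$, then $\tau_p(m)\le2+8\big\lceil\lambda/\ln\frac{p}{16\lambda}\big\rceil$.*

*Proof.* Fix a clique weighting $w$ and run Algorithm 1. Let $x$ be any feasible point of (1) for the resulting partitions. Edges with $w_e\le1/m$ contribute at most 1 to $wx$. From now on, all sums over $e$ omit them.

Each partition has at most $m$ classes, and each class has $x$-weight at most 1. So for every nonnegative nonincreasing function $\varphi$ and every $i$,
$$\sum_ex_e\,\varphi(T(e,i))\le\sum_{s=1}^m\varphi(s).\tag{2}$$
For fixed $e$, the variables $T(e,1),\dots,T(e,p)$ are independent and geometric with success probability $w_e$.

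(a) For $u\ge0$ we have $\Pr[w_eT(e,i)-1>u]\le(1-w_e)^{u/w_e}\le e^{-u}$. Therefore
$$\mathbb E\exp\big(\beta(w_eT(e,i)-1)\big)\le\frac1{1-\beta}.$$
Let $\bar T_e$ be the average of $T(e,1),\dots,T(e,p)$, and put $A=1+\beta^{-1}\ln\frac1{1-\beta}$. Call $e$ *good* if
$$w_e\bar T_e\le A+\frac{\ln(mw_e)}{\beta p}.\tag{3}$$
Apply Markov's inequality to the product of the $p$ exponentials. It shows that (3) fails with probability at most $1/(mw_e)$. The expected total $w$-weight of the edges that are not good is thus at most 1. Fix an outcome in which this weight is at most 1.

Put $D=A+\lambda/\beta$. A good edge has $w_e\le D/\bar T_e$. Substituting this in the logarithm in (3) gives $w_e\le\varphi(\bar T_e)$, where
$$\varphi(s)=\frac1s\left(A+\frac{\max\{0,\ln(mD/s)\}}{\beta p}\right).$$
This function is a product of two nonnegative, nonincreasing, convex functions, so it has the same three properties. Jensen's inequality gives $w_e\le\frac1p\sum_i\varphi(T(e,i))$ for every good $e$. By (2) and comparison with an integral,
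$$wx\le2+\sum_{s=1}^m\varphi(s)\le2+A(1+\lambda)+\frac{(1+\ln(mD))^2}{2\beta p}.$$
Since $\ln D=o(\lambda)$, Lemma 1 gives (a).

(b) Put $\rho=p/(16\lambda)\ge2$. Cover $(1/m,1]$ by $\lceil\lambda/\ln\rho\rceil$ bands $(\theta/\rho,\theta]$, where $\theta=1,\rho^{-1},\rho^{-2},\dots$. If $w_e$ lies in the band of $\theta$, let $X_e$ be the number of indices $i$ with $T(e,i)\le\lceil1/\theta\rceil$.

Each index is counted with probability at least $1-e^{-w_e/\theta}\ge w_e/(2\theta)$. So $X_e$ is binomial with mean at least $pw_e/(2\theta)\ge8\lambda$. This time call $e$ good if $X_e\ge pw_e/(4\theta)$. By the Chernoff bound, this fails with probability at most $e^{-\lambda}=1/m$. Again fix an outcome in which the edges that are not good have total $w$-weight at most 1.

Apply (2) to the indicator function of $s\le\lceil1/\theta\rceil$ and sum over $i$. The sum of $x_eX_e$ over one band is at most $p\lceil1/\theta\rceil\le2p/\theta$. The good edges of that band therefore contribute at most 8 to $wx$. Summing over the bands and applying Lemma 1 gives (b). $\square$

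## 5. Instances that defeat every partition

We now show that Theorem 6 is tight. The construction has many levels. Each level has a logarithmic gap between its fractional and integral clique covers, and we arrange that the gaps of all levels add up.

### 5.1. One level

Fix $\delta\in(0,\frac1{10}]$. Throughout this section $m$ is sufficiently large in terms of $\delta$. Define
$$k=\lceil\lambda/\delta\rceil,\qquad g(q)=(1-4\delta)\lambda-\ln q,\qquad\kappa(q)=\lfloor q\,g(q)\rfloor.$$
A family of sets *covers* a bundle if their union contains the whole bundle.

**Lemma 7.** *Let $q$ be an integer with $m^{\delta/4}\le q\le m^{1-5\delta}$. There is a graph $H_q$ with at most $2\lambda m^{1-\delta}$ nodes, partitioned into $\kappa(q)$ bundles, such that:*

*(i) some random clique contains each node with probability $1/q$;*

*(ii) each node and its neighbors lie in a union of $k$ cliques;*

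*(iii) for $a\le\kappa(q)$, any $a$ cliques cover at most $am^{-\delta}$ bundles.*

*Proof.* Take a ground set of $kq$ points. Give each bundle $b=\lceil m^{1-\delta}/q\rceil$ nodes. Label each node, independently and uniformly at random, with a $k$-subset of the ground set. Two nodes are adjacent when their labels intersect.

The bound on the number of nodes follows from $\kappa(q)\le q\lambda$. The nodes whose labels contain a given point form a clique. A uniformly random point gives (i), and the $k$ points of a label give (ii). We show that (iii) holds with positive probability.

*Describing the cliques.* We use a standard fact. An intersecting family of $k$-sets either has a common point, or there are at most $k^2$ pairs of points such that every member contains one of these pairs. To see this, suppose there is no common point. Fix a member $F$, and for each $u\in F$ choose a member $F_u$ that avoids $u$. Every member contains some $u\in F$ and also some $v\in F_u$.

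A *pattern of order $a$* consists of a set $X$ of at most $a$ points and a set $Y$ of at most $ak^2$ pairs of points. It *catches* a label that meets $X$ or contains a pair from $Y$. It catches a bundle if it catches all the labels in that bundle. By the fact above, for any $a$ cliques there is a pattern of order $a$ that catches all their labels. Since $kq<m$, there are at most $m^{3ak^2}$ such patterns.

*Escaping one pattern.* Fix a pattern of order $a\le\kappa(q)$. Obtain $X'$ by adding to $X$ every point that lies in more than $k^3$ pairs of $Y$. At most $2a/k\le q$ points are added.

Draw a label one point at a time. It escapes the pattern if each new point avoids $X'$ and all $Y$-neighbors of the earlier points. Counting the earlier points as well, at most $a+q+k^4+k\le a+2q$ points are excluded at each step.

Put $u=g(q)+2$, so that $u\le\lambda$ and $u/k\le\delta$. The label escapes with probability at least
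$$\left(1-\frac uk\right)^k\ge e^{-u-u^2/k}\ge e^{-u-\delta\lambda}=e^{-2}q\,m^{3\delta-1}.$$
A bundle has $b\ge m^{1-\delta}/q$ independent labels. It is therefore caught with probability at most $\exp(-m^{2\delta}/8)$, independently of the other bundles.

*The union bound.* Let $j=\lfloor am^{-\delta}\rfloor+1$, so that $a\le jm^\delta$. There are fewer than $m$ bundles. The probability that some pattern of order $a$ catches $j$ of them is at most
$$m^{3ak^2}\,m^j\exp(-jm^{2\delta}/8)\le\exp\Big(j\big(3k^2\lambda m^\delta+\lambda-m^{2\delta}/8\big)\Big)<\frac1m.$$
Summing over $1\le a\le\kappa(q)<m$ completes the proof. $\square$

### 5.2. Few partitions

**Theorem 8.** *For $1\le p\le32\lambda$, there is an instance with at most $m$ edges on which (1) equals 0 for every choice of $p$ partitions, while $z(t)=\infty$ for all $t<t_0$, where*
$$t_0=\Big((1-\delta)^2\big((1-5\delta)^2-\delta^2\big)-o(1)\Big)\frac{\lambda^2}{2p}.$$

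*Proof.* Let $q_j=\lceil m^\delta(1+\delta)^j\rceil$ for $j=0,\dots,J$, where $J$ is the largest index with $q_J\le m^{1-5\delta}$. Then $J=O(\lambda)$. Put $\kappa_j=\kappa(q_j)$. The derivative of $q\,g(q)$ is $g(q)-1$, which is positive in this range, so the $\kappa_j$ are nondecreasing.

For $j=1,\dots,J$, let *level $j$* be the subgraph of $H_{q_j}$ induced by
$$r_j=\big\lfloor(1-\delta)(\kappa_j-\kappa_{j-1})/p\big\rfloor$$
of its bundles. Let $H$ be the join of the levels. Our instance is $I(H)$, which has $O(\lambda^2m^{1-\delta})=o(m)$ edges.

*Step 1: a covering property.* We prove the following statement. The set $Z$ is needed only for Corollary 11.

$(*)$ If $|Z|\le m^\delta/2$, then $Z$ together with any $a\ge0$ cliques of $H$ covers at most $a/p$ bundles.

Treat the nodes of $Z$ as singleton cliques, and put $a'=a+|Z|$. The levels with $\kappa_j<a'$ form an initial segment. By telescoping, and since $\kappa_0\ge m^\delta$, the total number of bundles in these levels is at most
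$$\frac{(1-\delta)\max\{0,a'-\kappa_0\}}p\le\frac{(1-\delta)a}p.$$

In each other level, Lemma 7(iii) shows that at most $\lfloor a'm^{-\delta}\rfloor$ bundles are covered. This number is zero if $a'<m^\delta$. Otherwise $a'\le2a$. So these levels contain at most $2Jam^{-\delta}\le\delta a/p$ covered bundles, which proves $(*)$.

*Step 2: one partition.* Consider any clique partition of $H$. By $(*)$ with $Z=\emptyset$, any $\sigma$ bundles together meet at least $p\sigma$ classes. By Hall's theorem, we can assign to each bundle $p$ classes that meet it, with no class assigned twice. For each assigned class, put weight $1/p$ on one node that it shares with its bundle. This gives a fractional transversal with weight at most $1/p$ on every class.

*Step 3: $p$ partitions.* Suppose some $p$ partitions of $H$ violate the hypothesis of Lemma 2(b). Regard their classes as one indexed family. By the minimax theorem, there are $\mu_Q\ge0$ with sum 1 such that $\sum_Q\mu_Q\,y(Q)>1$ for every fractional transversal $y$.

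Assign each node to a class of largest $\mu_Q$ among the $p$ classes that contain it. Let $Q'\subseteq Q$ be the set of nodes assigned to $Q$. The nonempty sets $Q'$ form a clique partition. For the vector $y$ that Step 2 gives for this partition,
$$\sum_Q\mu_Q\,y(Q)=\sum_vy_v\sum_{Q\ni v}\mu_Q\le p\sum_Q\mu_Q\,y(Q')\le1.$$
This is a contradiction. By Lemma 2(b), the bound (1) is 0 for every choice of $p$ partitions.

*Step 4: the overload.* Take the union, over all levels, of the random cliques of Lemma 7(i). It is a clique of $H$ that contains each node of level $j$ with probability $1/q_j$. By Lemma 2(a), $z(t)=\infty$ for $t<\sum_jr_j/q_j$.

The floors change this sum by at most $\sum_j2/q_j=o(1)$. Also $q_{j-1}/q_j\ge1-\delta$. Hence
$$\sum_{j=1}^J\frac{r_j}{q_j}\ge\frac{1-\delta}p\sum_{j=1}^J\frac1{q_j}\int_{q_{j-1}}^{q_j}(g(q)-1)\,dq-o(1)\ge\frac{(1-\delta)^2}p\int_{q_0}^{q_J}\frac{g(q)-1}q\,dq-o(1).$$
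We have $g(q_0)=(1-5\delta)\lambda+O(1)$ and $g(q_J)=\delta\lambda+O(1)$. The last integral is therefore $\frac12\big((1-5\delta)^2-\delta^2\big)\lambda^2+O(\lambda)$, as required. $\square$

### 5.3. Many partitions

For larger $p$ we use the same graphs $H_q$, but space the levels more widely.

**Theorem 9.** *For $32\lambda\le p\le m$, we have $\tau_p(m)=\Omega\big(\lambda/\ln(1+p/\lambda)\big)$.*

*Proof.* Take $\delta=\frac1{10}$ and $\rho=\lceil p/\lambda\rceil$. Let $q_j=\lceil m^{1/40}\rceil\rho^j$ for $j=0,\dots,J$, where $J$ is the largest index with $q_J\le m^{1/20}$. Then $J+1\ge\lambda/(41\ln\rho)$.

We have $k\le11\lambda$ and $q_j\lambda/2\le\kappa(q_j)<m^\delta$. By Lemma 7(iii), no bundle of $H_{q_j}$ can be covered by $q_j\lambda/2$ or fewer cliques. Let level $j$ be induced by $r_j=\lfloor q_j/50\rfloor$ bundles of $H_{q_j}$, and let $H$ be the join of the levels. Again $I(H)$ has $o(m)$ edges.

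Given $p$ clique partitions of $H$, we choose one node from each bundle, treating the levels in increasing order. A new node must avoid every class that contains a node chosen at a lower level. It must also be nonadjacent to the nodes already chosen at its own level. By Lemma 7(ii), the excluded nodes of level $j$ lie in a union of at most
$$p\sum_{i<j}r_i+kr_j\le\frac{2pq_j}{50\rho}+\frac{11\lambda q_j}{50}<\frac{q_j\lambda}2$$
cliques. So the current bundle always has an admissible node.

No two chosen nodes share a class, and Lemma 2(b) shows that (1) is always 0 on $I(H)$. As in Step 4 above, $z(t)=\infty$ for $t<\sum_jr_j/q_j$. This sum is at least $(J+1)/51$. $\square$

Together with Theorem 6, the two constructions determine $\tau_p(m)$.

**Corollary 10.** *As $m\to\infty$, uniformly for $1\le p\le m$,*
$$\tau_p(m)=\Theta\left(\frac{\ln m}{\ln(1+p/\ln m)}\right).$$
*If $p=o(\ln m)$, then $\tau_p(m)=(1+o(1))\dfrac{\ln^2m}{2p}$.*

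*Proof.* For $p\le32\lambda$ the displayed expression has order $\lambda^2/p$. Use Theorem 6(a) with $\beta=\frac12$ and Theorem 8 with $\delta=\frac1{10}$. For $p\ge32\lambda$ use Theorems 6(b) and 9. For the last statement, let $\beta\to1$ in Theorem 6(a) and $\delta\to0$ in Theorem 8. $\square$

In particular, guaranteeing constant overload requires $m^{\Omega(1)}$ partitions.

In the instance of Theorem 8 with $p=1$, every transitive subrelation of $S$ admits a conflict free spanning tree. The MIF test reports infeasibility only when a partition has fewer than $n-1$ classes, so it fails on this instance for every partition.

Theorem 6 of [15] solves MSTC on a larger family of conflict graphs, namely those that become disjoint cliques after a fixed number of star centers are deleted. Retaining such a subgraph of $\hat G$ does not improve the leading term of the worst case overload.

**Corollary 11.** *For every $\gamma\in(0,\frac12)$ there is $\delta>0$ such that, for all large $m$, some instance with at most $m$ edges has the following properties. First, $z((\frac12-\gamma)\ln^2m)=\infty$. Second, the Lagrangian bound is 0 whenever the retained subgraph of $\hat G$ becomes a collection of disjoint cliques after the deletion of at most $m^\delta/2$ nodes.*

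*Proof.* Use Theorem 8 with $p=1$ and $\delta$ small. Let $Z$ be the set of deleted nodes. By $(*)$ and Hall's theorem, each copy of $H$ has a transversal that avoids $Z$ and meets each remaining clique at most once. Both transversals are spanning trees that are feasible for the subproblem. Their average satisfies all pair inequalities. $\square$

## 6. Arbitrary matroids and other variations

The second matroid need not be a partition matroid. Allowing any valid matroid saves one logarithmic factor, and here the worst case can be determined exactly. Put $\eta_n=1+\frac12+\dots+\frac1{n-1}$.

**Theorem 12.** *Every instance with $n$ nodes has a valid matroid $N$ with $\ell(N)\ge z(\eta_n)$. Conversely, for each $n\ge2$ there is an instance with $n$ nodes on which $\ell(N)=0$ for every valid $N$, while $z(t)=\infty$ for all $1\le t<\eta_n$.*

*Proof.* Given a clique weighting $w$, call a set independent if, for every integer $i\ge1$, it has at most $i-1$ elements of weight greater than $1/i$. These are cardinality bounds on a chain of sets, so they define a matroid $N$. Equivalently, the $i$th largest weight in an independent set is at most $1/i$.

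A conflict free set meets each clique at most once, so its total weight is at most 1. Its $i$th largest weight is then at most $1/i$. Hence $N$ is valid. Every spanning tree independent in $N$ has weight at most $\eta_n$, so $wx\le\eta_n$ on $\mathcal F\cap P(N)$. Lemma 1 gives the first statement.

For the second, take $I(M_{n-1})$ with the parts $A_i$ as bundles. For any valid $N$, Lemma 4 gives an independent transversal in each copy. Their average shows that $\ell(N)=0$. Choosing one node uniformly from each part gives a random clique with $\pi_i=1/i$, and Lemma 2(a) applies. $\square$

### 6.1. Objective function values

Overload can also be read as a ratio of objective values. Suppose $G$ has a spanning tree of cost $U$ whose edges belong to no conflict pair, and let $x^0$ be its incidence vector. A lower bound $b$ then says that at most $U-b$ can be saved relative to this tree.

If $x$ is feasible for $z(t)$, then $x/t+(1-1/t)x^0$ is feasible for $z(1)$. So overload at most $t$ implies
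$$U-b\le t\,\big(U-z(1)\big).$$

Our examples are tight for this ratio too. The instance of Theorem 5 already has $U=t$, bound 0 and $z(1)=t-1$. In an instance $I(H)$, add to link $i$ an edge of cost $\pi_i$ that belongs to no conflict pair. The instance becomes feasible, $U=\sum_i\pi_i$, and the bounds remain 0. For the random clique $K$ of Lemma 2(a), we have $cx=U-\mathbb E\,x(K)$ on $\mathcal F$. Thus $z(1)$, and with it the optimal value, is at least $U-1$. Table 1 therefore also gives the worst case of $(U-b)/(U-z(1))$ on such instances.

### 6.2. Simple graphs

Parallel edges can be avoided. Take a star whose spokes have cost 0 and belong to no conflict pair. For each link, add a new node, and let the edges of the link join it to distinct leaves. Every $x\in\mathcal F$ has weight at least 1 on each link, so our lower bounds on $z$ persist. Our fractional solutions extend with value 1 on the spokes. For a general valid matroid, apply Lemma 4 after contracting the spokes, which preserves validity.

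In section 5 this change at most doubles the number of edges, so Corollaries 10 and 11 hold for simple graphs. In Theorem 12, $r$ links need $3r+1$ nodes, and the lower bound becomes $\ln n-O(1)$. In Theorem 5, place the surplus edges of link 1 between distinct pairs of leaves. Then $O(\sqrt m)$ spokes suffice, and the lower bound becomes $\sqrt m-O(1)$.

## 7. Concluding Remarks

We have determined how much of the strength of the clique inequalities a matroid intersection bound can retain in the worst case. Max-ECP is essentially the best rule that depends only on the conflict graph. Using the whole instance reduces the overload from about $\sqrt m$ to $(\frac12+o(1))\ln^2m$, and no choice of a single partition guarantees less.

The instance dependent choices in Theorems 6 and 12 use dual multipliers of the clique relaxation, which is NP-hard to solve for general conflict graphs. It remains open how well these choices perform with heuristic multipliers. We also do not know the worst case overload of $p>1$ arbitrary valid matroids.
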